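\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Open Question}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\tmM}{\widetilde{\mathcal{M}}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Short Proofs for Latent MDPs:\\ The Lower Bound and the Regret Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Kwon, Efroni, Caramanis and Mannor that learning an $\epsilon$-optimal policy in a latent Markov decision process with $M$ contexts, $S$ states and $A$ actions takes $\Omega((SA/M)^M/\epsilon^2)$ episodes. We give a short, complete proof that uses one family of instances, one invariant and one application of Pinsker's inequality. The instances keep the original transition gadget but pay rewards differently. As a by-product, the bound holds at constant accuracy and grows linearly with the horizon $H$. We then give a separate short proof of the same authors' $\tilde O(HS\sqrt{MAN})$ regret bound over $N$ steps when contexts are revealed in hindsight. This proof needs neither belief states nor alpha vectors.
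\end{abstract}

\section{Introduction}

In a latent Markov decision process (LMDP), each episode takes place in one of $M$ MDPs, and the agent is not told which. This hidden index, the \emph{context}, stays fixed during the episode. One might therefore expect LMDPs to be only slightly harder to learn than MDPs. Kwon, Efroni, Caramanis and Mannor \cite{kwon21} showed otherwise: $\Omega((SA/M)^M/\epsilon^2)$ episodes can be necessary, even with deterministic transitions. We take this result, their Theorem~3.1, as the main theorem of that paper. Their Theorem~3.3 complements it with a polynomial regret bound when the context is disclosed after each episode.

The original lower bound is assembled in three stages. A chain of states with a deterministic reward gives $A^M$. Replacing states by trees brings in $S$. Making the reward noisy and appealing to the hardness of best-arm identification brings in $\epsilon^{-2}$. The last two stages are sketched. To complete them, one must carry the indistinguishability of wrong action sequences through both modifications and set up the reduction to bandits. This suggests a question:
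\begin{center}
\emph{Can the dependence on $S$, $A$, $M$ and $\epsilon$ be obtained in a single direct argument?}
\end{center}

\paragraph{Main Results.} It can, and the regret bound also has a direct proof.
\begin{itemize}
\item We prove the lower bound by comparing each hard instance with one ordinary MDP (Section~\ref{sec:lower}). All rewards but one are fair coins, and the agent may repeat its last guess. There is no reduction to bandits, and the only outside tools are the chain rule for relative entropy and Pinsker's inequality. The result holds for all $\epsilon\le1/5$. In the original instance every policy is $1/M$-optimal.
\item We prove the regret bound for the L-UCRL algorithm of \cite{kwon21} by a coupling and a change of measure (Section~\ref{sec:regret}). The proof also accounts for the size of the exploration bonuses, a point that the original analysis passes over.
\end{itemize}
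The two proofs are independent. We do not revisit the results of \cite{kwon21} on separated LMDPs and spectral initialization.

\subsection{Related Work}

\paragraph{Lower Bounds for LMDPs.} The gate that discards exactly one context per guess is due to \cite{kwon21}, as is the use of trees to enlarge the action set. We use both, with the contexts relabeled. The closest later treatment we know is by Chen, Daskalakis, Golowich and Rakhlin \cite[Appendix~D.1]{chen24}. They verify the basic chain by induction, showing that each exit trajectory comes from a unique context. They apply it to bounds of the form $\Omega(A^{M-1})$ at accuracy of order $1/M$. The invariant in our Lemma~\ref{lem:view} is a compact form of that fact. Our contribution is the reward structure and the one-pass argument it allows. Upper bounds for general LMDPs with a constant number of contexts appear in \cite{kwon24}.

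\paragraph{Change of Measure.} Averaging the relative entropy from a reference model is the method of Auer et al.\ \cite{auer02}. Domingues et al.\ \cite{domingues21} apply it to episodic MDPs, where they also use trees and let a small advantage accumulate over the horizon.

\paragraph{Contexts in Hindsight.} Zhou, Wang and Du \cite{zhou23} obtain sharper regret bounds with different algorithms, and Lee et al.\ \cite{lee23} treat general POMDPs. Both analyses use alpha vectors. Our Lemma~\ref{lem:couple} is the simulation lemma \cite{kearns02} in coupling form, and our counting of visits follows \cite{jaksch10}. Lemma~\ref{lem:transfer} is a self-contained version of the Hellinger change of measure and chain rule of \cite{jayram09,foster21,foster24}. Its stopping argument comes from the theory of Hellinger processes \cite{jacod03}.

\section{Preliminaries}

\subsection{Problem Setup: Latent MDPs}

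\begin{definition}[LMDP]
An LMDP $\mM$ consists of $M$ MDPs that share $S$ states, $A$ actions and a horizon $H$. Context $m$ has an initial distribution $\nu_m$, transitions $T_m(s'|s,a)$ and a reward distribution $R_m(r|s,a)$ on $\{0,1\}$. The next state and the reward are drawn independently. In each episode a fresh context is drawn uniformly and hidden from the agent.
\end{definition}

Policies may be randomized and history-dependent. We write $V^\pi_\mM$ for the expected total reward of $\pi$ and $V^*_\mM$ for its maximum. A policy is \emph{$\epsilon$-optimal} if $V^\pi_\mM\ge V^*_\mM-\epsilon$. An algorithm \emph{learns} a family of LMDPs to accuracy $\epsilon$ in $K$ episodes if, on every member, it interacts for $K$ episodes and returns an $\epsilon$-optimal policy with probability at least $2/3$.

For regret we follow \cite{kwon21}. Given a model $\mM$, possibly with additional unobserved rewards, a planning oracle returns a policy of value at least $\rho_1V^*_\mM-\rho_2$. Here $0<\rho_1\le1$ and $\rho_2\ge0$. If $\pi_1,\dots,\pi_K$ are played in the true model $\mM^*$, then
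\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(\rho_1V^*_{\mM^*}-\rho_2-V^{\pi_k}_{\mM^*}\big).
\]

\subsection{Notation}

Logarithms are natural, $N=HK$, and $\lesssim$ hides absolute constants and logarithmic factors. We write $\TV$ for total variation distance and $\KL$ for relative entropy. Pinsker's inequality states that $\TV(p,q)\le\sqrt{\KL(p\|q)/2}$. The chain rule states that the relative entropy between two laws of a sequence is the expected sum, under the first law, of the one-step conditional relative entropies \cite{cover06}.

\section{Main Results}

We begin with the hardness of general LMDPs and then turn to contexts in hindsight.

\subsection{Fundamental Limits from a Single Construction}
\label{sec:lower}

Let $A\ge2$ and $M\ge2$. As in the construction of \cite{kwon21}, let $S>M$. Put
\[
n=\Big\lfloor\frac{S-1}{M}\Big\rfloor,\qquad B=n(A-1)+1,\qquad d=\lceil\log_AB\rceil.
\]

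\begin{theorem}[Lower Bound]
\label{thm:lower}
For every $H\ge4Md$ and $0<\epsilon\le1/5$, there is a family of LMDPs with parameters $S,A,M,H$ and deterministic transitions such that learning it to accuracy $\epsilon$ requires
\[
K\ \ge\ \frac1{1800}\cdot\frac HM\cdot\frac{B^M}{\epsilon^2}
\]
episodes.
\end{theorem}

Each instance hides a word of $M$ letters from an alphabet of size $B$. The agent guesses the letters in order. Each of the first $M-1$ guesses discards exactly one context, whether it is right or wrong, so the transitions reveal nothing. The surviving context offers a biased coin only if all the guesses are right. Appendix~\ref{app:lower} contains the whole proof. The statement of \cite{kwon21} follows by arithmetic.

\begin{corollary}[Theorem~3.1 of \cite{kwon21}]
\label{cor:lower}
For all $S>M\ge2$, $A\ge2$ and $0<\epsilon\le1/5$, there is a family of LMDPs with deterministic transitions that requires $\Omega((SA/M)^M/\epsilon^2)$ episodes, with an absolute implied constant. More precisely:
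\begin{enumerate}
\item[(a)] If $H=4Md$, then $K\ge(SA/(2M))^M/(450\,\epsilon^2)$.
\item[(b)] If $H=4Md$, $S\ge M^2$ and $A\ge M$, then $K\ge(SA/M)^M/(7200\,\epsilon^2)$.
\item[(c)] If $H=M\max(4d,2^M)$, then $K\ge(SA/M)^M/(1800\,\epsilon^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $n+1\ge S/M$ and $2B-(n+1)A=(n-1)(A-2)\ge0$. Hence $B\ge SA/(2M)$, which gives (a) and (c). In case (b), $B\ge(S/M-1)(A-1)\ge(1-1/M)^2SA/M$, and $(1-1/M)^{2M}\ge1/16$.
\end{proof}

The argument of \cite{kwon21} has horizon of order $Md$ and determines the base $SA/M$ up to a constant factor, which corresponds to (a). Nothing is lost in our count, since a tree on $n$ states has at most $B$ exits. Parts (b) and (c) remove the constant from the base. Part (b) keeps the short horizon, while (c) uses the fact that the original statement leaves $H$ free.

\subsection{Regret with Contexts in Hindsight}
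\label{sec:regret}

Now suppose that the context is disclosed when the episode ends. Call a triple $x=(m,s,a)$ a \emph{cell}. Its \emph{outcome} $o=(s',r)$ has law $P(\cdot|x)$. For each context we add one cell, visited at time $0$, whose outcome is the initial state with reward $0$. There are $X=M(SA+1)$ cells, and an episode is a sequence $x_0,o_0,\dots,x_H,o_H$.

In this notation L-UCRL works as follows. Let $N_k(x)$ count the visits to $x$ before episode $k$. Let $\hat P_k(\cdot|x)$ be the product of the empirical next-state and reward distributions at $x$. For $\eta\in(0,1)$, set
\[
b_k(x)=\min\Big(1,\sqrt{c/N_k(x)}\Big),\qquad c=(S+4)\log(2XN/\eta).
\]
At an unvisited cell, $b_k(x)=1$ and $\hat P_k(\cdot|x)$ is any distribution. The optimistic model $\tmM_k$ has outcome laws $\hat P_k$ and pays an unobserved bonus $Hb_k(x)$ at each visit to $x$. The algorithm plays the policy $\pi_k$ that the oracle returns for $\tmM_k$.\footnote{Any larger $c$ of the same order also works. The factor $H$ in the time-$0$ bonus is absent from the statement of Proposition~3.2 of \cite{kwon21} but present in its proof. We follow the proof.}

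\begin{theorem}[Theorem~3.3 of \cite{kwon21}]
\label{thm:regret}
With probability at least $1-2\eta$,
\begin{equation}
\label{eq:regret}
\mathrm{Regret}(K)\le\sum_{k=1}^K\big(V^{\pi_k}_{\tmM_k}-V^{\pi_k}_{\mM^*}\big)\lesssim HS\sqrt{MAN}+H^2S^2MA.
\end{equation}
On the same event, $\mathrm{Regret}(K)\lesssim HS\sqrt{MAN}$, whatever the value of $K$.
\end{theorem}

The proof, in Appendix~\ref{app:regret}, compares whole trajectories with the context included, so beliefs never arise. One point needs care. The bonuses of an episode can add up to order $H^2$, whereas the value-difference lemma applied to them in \cite[Lemma~B.3]{kwon21} is proved for rewards in $[0,1]$. Lemma~\ref{lem:transfer} handles the bonuses without losing a factor of $H$.

\section{Conclusion and Future Work}

The exponential lower bound for LMDPs follows from one comparison with an ordinary MDP. The regret guarantee follows from comparing the empirical and true laws of a trajectory. Corollary~\ref{cor:lower} leaves a finer question about short horizons.

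\begin{question}[Constant in the Base]
Does the lower bound $\Omega((SA/M)^M/\epsilon^2)$ hold with an absolute constant and horizon $O(M\log S)$ when $A=2$?
\end{question}

\begin{appendices}

\section{Lower Bound (Theorem~\ref{thm:lower})}
\label{app:lower}

\subsection{Construction}

The actions are $1,\dots,A$ and the contexts are $0,\dots,M-1$. The states are an absorbing sink and the pairs $(j,i)$ with $1\le j\le M$ and $0\le i<n$. We call $j$ the \emph{block}. Any leftover states are unreachable self-loops. Every episode starts at $(1,0)$.

Action $a$ at $(j,i)$ produces the number $g=Ai+a$. If $g<n$, the next state is $(j,g)$. Otherwise $g$ lies in the alphabet $\mL=\{n,\dots,nA\}$ of size $B$, and we say that the agent \emph{guesses} $g$. Each $g\in\{1,\dots,nA\}$ is produced at some $i<g$, so every letter can be guessed starting from $(j,0)$. Since $1+A+\dots+A^{d-1}\ge n$, a guess always occurs within $d$ steps of entering a block.

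Let $\Delta=5M\epsilon/H\le1/4$. For each word $\theta\in\mL^M$, two rules complete the LMDP $\mM_\theta$.
\begin{enumerate}
\item \emph{Guesses.} In block $j<M$, the right guess $\theta_j$ sends context $j$ to the sink, and a wrong guess sends all contexts $m<j$ to the sink. The other contexts move to $(j+1,0)$. In block $M$, a guess leaves the state unchanged.
\item \emph{Rewards.} Guessing $\theta_M$ in block $M$ under context $0$ pays $\Ber(1/2+\Delta)$. Every other step, including those in the sink, pays $\Ber(1/2)$.
\end{enumerate}

The reference model $\mM_0$ is an ordinary MDP with the same moves inside blocks. There, any guess in block $j<M$ leads to the sink with probability $1/(M-j+1)$ and to $(j+1,0)$ otherwise. All its rewards are $\Ber(1/2)$.

Call a step a \emph{$\theta$-hit} if the agent guesses $\theta_M$ in block $M$, having guessed $\theta_1,\dots,\theta_{M-1}$ in the earlier blocks of that episode.

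\begin{lemma}
\label{lem:view}
Given the observed history and the current action, the next observation has the same law in $\mM_\theta$ as in $\mM_0$, except that a $\theta$-hit pays $\Ber(1/2+\Delta)$.
\end{lemma}

\begin{proof}
When the agent is in block $j$, the contexts consistent with its history are
\[
\{\ell\}\cup\{j,\dots,M-1\}\quad\text{for a single }\ell<j,
\]
and $\ell=0$ exactly when the guesses in all earlier blocks were right. Indeed, this holds for $j=1$. A right guess removes $j$ and keeps $\ell$. A wrong guess removes $\ell$, and $j\ge1$ takes its place.

Transitions are deterministic and rewards before block $M$ are fair coins, so these $M-j+1$ contexts are equally likely. For $j<M$, any guess sends exactly one of them to the sink, which matches $\mM_0$. In block $M$ the context is $\ell$, so the reward is biased exactly at $\theta$-hits. All other steps are the same in every context.
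\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{A policy is $\epsilon$-optimal for at most half of the words.}
For $u\in\mL^{M-1}$, let $p^\pi(u)$ be the probability that $\pi$ reaches block $M$ through the guesses $u$. By Lemma~\ref{lem:view}, it is the same in $\mM_0$ and in every $\mM_\theta$, and
\begin{equation}
\label{eq:reach}
\sum_up^\pi(u)=\prod_{j=1}^{M-1}\frac{M-j}{M-j+1}=\frac1M.
\end{equation}
The lemma also shows that $V^\pi_{\mM_\theta}$ equals $H/2$ plus $\Delta$ times the expected number of $\theta$-hits. The policy that spells $\theta$ and repeats its last guess scores at least $H-Md\ge3H/4$ hits with probability $1/M$. Thus
\[
V^*_{\mM_\theta}-V^\pi_{\mM_\theta}\ \ge\ \Delta H\Big(\frac3{4M}-p^\pi(\theta_1,\dots,\theta_{M-1})\Big).
\]
Since $\epsilon=\Delta H/(5M)$, an $\epsilon$-optimal policy has $p^\pi(\theta_1,\dots,\theta_{M-1})>1/(2M)$. By \eqref{eq:reach}, at most one prefix has this property. So $\pi$ is $\epsilon$-optimal for at most $B\le B^M/2$ words.

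\paragraph{The data carry little information about a typical word.}
Fix an algorithm that learns the family in $K$ episodes. Let $\PP_\theta$ and $\PP_0$ be the laws of its whole run in $\mM_\theta$ and in $\mM_0$. By the chain rule and Lemma~\ref{lem:view}, $\KL(\PP_0\|\PP_\theta)$ is the expected number of $\theta$-hits under $\PP_0$, multiplied by
\[
\KL\big(\Ber(\tfrac12)\,\|\,\Ber(\tfrac12+\Delta)\big)=-\tfrac12\log(1-4\Delta^2)\le4\Delta^2.
\]
A step is a hit for at most one word, and only in block $M$. By \eqref{eq:reach}, the run spends at most $KH/M$ steps there in expectation. Hence
\[
\sum_\theta\KL(\PP_0\|\PP_\theta)\le\frac{4\Delta^2KH}{M}=\frac{100\,M\epsilon^2K}{H}.
\]

Let $E_\theta$ be the event that the output is $\epsilon$-optimal for $\mM_\theta$. By the first paragraph, the average of $\PP_0(E_\theta)$ over $\theta$ is at most $1/2$. Pinsker's inequality and concavity of the square root now give
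\[
\frac23\le\frac1{B^M}\sum_\theta\PP_\theta(E_\theta)\le\frac12+\sqrt{\frac{50\,M\epsilon^2K}{HB^M}}.
\]
Rearranging yields $K\ge HB^M/(1800\,M\epsilon^2)$. \qed

\section{Analysis of L-UCRL (Theorem~\ref{thm:regret})}
\label{app:regret}

\subsection{Confidence Bounds}

Let $\hat p$ be the empirical distribution of $i$ independent samples from a distribution $p$ on $D$ points. The method of types \cite[Theorem~11.2.1]{cover06} gives
\[
\PP\big(\KL(\hat p\|p)>u\big)\le(i+1)^De^{-iu}.
\]
Draw the successive outcomes of each cell in advance. Apply this bound to the next states and to the rewards, for every cell and every $i\le N$, each time with failure probability $\eta/(2XN)$. Relative entropy adds over products. So with probability at least $1-\eta$, we have $\KL(\hat P_k(\cdot|x)\|P(\cdot|x))\le c/N_k(x)$ for all $k\le K$ and all visited cells $x$.

On this event, Pinsker's inequality and the standard bound $1-\sum_o\sqrt{p(o)q(o)}\le\KL(p\|q)/2$ give, for every cell,
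\begin{equation}
\label{eq:conf}
\TV\big(\hat P_k(\cdot|x),P(\cdot|x)\big)\le b_k(x),\qquad 1-\sum_o\sqrt{\hat P_k(o|x)P(o|x)}\le b_k(x)^2.
\end{equation}
Moreover, $\hat P_k(\cdot|x)\ll P(\cdot|x)$ whenever $b_k(x)<1$.

\subsection{Optimism and Change of Measure}

Assume this event. Fix an episode $k$ and a policy $\pi$, and drop the index $k$. Let $\PP,\Exs$ and $\hat\PP,\hat\Exs$ refer to one episode of $\pi$ with outcome laws $P$ and $\hat P$, respectively. Define
\[
\beta=\sum_{t=0}^Hb(x_t),\qquad G=\sum_{t=0}^Hb(x_t)^2,\qquad Y=4\beta+40H\min(1,G).
\]
Note that $\beta\le2H$ and $Y\le48H$.

\begin{lemma}
\label{lem:couple}
$0\le V^\pi_{\tmM}-V^\pi_{\mM^*}\le2H\,\hat\Exs\beta$.
\end{lemma}

\begin{proof}
Run both models with the same context and the same randomness for $\pi$. While the histories agree, couple the outcomes maximally. By \eqref{eq:conf}, the first disagreement occurs at time $t$ with probability at most $\hat\Exs\,b(x_t)$. The observed returns lie in $[0,H]$, so their means differ by at most $H\hat\Exs\beta$. The bonuses add exactly $H\hat\Exs\beta$ to the optimistic value.
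\end{proof}

\begin{lemma}
\label{lem:transfer}
$\hat\Exs\beta\le\Exs Y$.
\end{lemma}

\begin{proof}
Let $\Lambda_t=\prod_{i<t}\hat P(o_i|x_i)/P(o_i|x_i)$. Let $\sigma$ be the first $t\le H$ at which $\Lambda_t>4$ or $\sum_{i\le t}b(x_i)^2\ge1$, and let $\sigma=H+1$ if there is none. For $t<\sigma$ we have $b(x_t)<1$. Hence $\Lambda_\sigma$ is the density of $\hat\PP$ with respect to $\PP$ on the history stopped just before outcome $\sigma$. In particular, $\Exs\Lambda_\sigma=1$.

On the event $\{\Lambda_\sigma\le4\}$, either $\sigma=H+1$ or $G\ge1$. Changing measure separately on its parts $\sigma=H+1$ and $\sigma\le H$, we get
\[
\hat\Exs\beta\le4\,\Exs\beta+8H\,\PP(G\ge1)+2H\,\hat\PP(\Lambda_\sigma>4).
\]
For the last term, use $z\le4(\sqrt z-1)^2$ for $z>4$, and telescope:
\[
\hat\PP(\Lambda_\sigma>4)=\Exs\big[\Lambda_\sigma\one\{\Lambda_\sigma>4\}\big]
\le8\,\Exs\big[1-\sqrt{\Lambda_\sigma}\big]
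=8\,\Exs\sum_{t<\sigma}\big(\sqrt{\Lambda_t}-\sqrt{\Lambda_{t+1}}\big).
\]
Given the history up to $x_t$, with $t<\sigma$, the $t$-th summand has mean at most $\sqrt{\Lambda_t}\,b(x_t)^2\le2b(x_t)^2$ by \eqref{eq:conf}. Also $\sum_{t<\sigma}b(x_t)^2\le\min(1,G)$. Thus $\hat\PP(\Lambda_\sigma>4)\le16\,\Exs\min(1,G)$. Since $\PP(G\ge1)\le\Exs\min(1,G)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

Let $Y_k$ be the value of $Y$ on the trajectory played in episode $k$, and let $\Exs_k$ denote expectation given the past and $\pi_k$. By Lemma~\ref{lem:couple} and the oracle guarantee, $V^{\pi_k}_{\tmM_k}\ge\rho_1V^*_{\mM^*}-\rho_2$. The two lemmas therefore give
\begin{equation}
\label{eq:sum}
\mathrm{Regret}(K)\le\sum_k\big(V^{\pi_k}_{\tmM_k}-V^{\pi_k}_{\mM^*}\big)\le2H\sum_k\Exs_kY_k.
\end{equation}
Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\big(\sum_k(\tfrac12\Exs_kY_k-Y_k)/(48H)\big)$ has mean at most $1$. By Markov's inequality, with probability at least $1-\eta$,
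\begin{equation}
\label{eq:realized}
\sum_k\Exs_kY_k\le2\sum_kY_k+96H\log(1/\eta).
\end{equation}

It remains to count visits. Call episode $k$ \emph{exceptional} if it visits some cell $x$ more than $N_k(x)$ times. Such an episode at least doubles $N_k(x)+1$, so there are at most $X\log_2(N+1)$ of them. In any other episode, the $i$-th overall visit to a cell $x$ has $i\le2N_k(x)$, and so $b_k(x)^2\le2c/i$. Each cell receives at most $N$ visits, and all cells together receive at most $2N$. Summing over $i$ and applying the Cauchy--Schwarz inequality over cells,
\[
\sum_kY_k\le48HX\log_2(N+1)+16\sqrt{cXN}+80HcX(1+\log N).
\]
Since $cX\lesssim S^2MA$, this bound together with \eqref{eq:sum} and \eqref{eq:realized} proves \eqref{eq:regret}.

If $N\ge H^2S^2MA$, the first term on the right of \eqref{eq:regret} dominates the second. Otherwise $\mathrm{Regret}(K)\le N\le HS\sqrt{MAN}$ holds trivially. \qed

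\end{appendices}
\end{document}
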